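\documentclass[twocolumn,amsmath,amssymb]{revtex4}

\begin{document}

\title{How much dynamics can a perfectly stable network conceal?}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Dispersed delays can keep an inhibitory network linearly stable at every coupling strength and every membrane time constant.
We show that, in the macroscopic equation of Omi and Shinomoto, this perfect stability is compatible with attractors of unlimited complexity.
There is a single perfectly stable delay density, as close to the exponential as desired in relative error, with which the time-one map of any smooth flow on a closed manifold is reproduced, to any $C^1$ accuracy, by an iterated return map on an attracting manifold.
Only the coupling (strong) and the time constant (short) are tuned.
The reproduced dynamics appears as a slow, weak modulation of the timing of an oscillation of nearly full amplitude.
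No nonincreasing perfectly stable density of finite mean can sustain an oscillation.
\end{abstract}

\maketitle

A population of neurons that returns to rest after every small disturbance need not return after a large one.
Yet the calming effect of dispersed transmission delays is usually judged by small disturbances.
If the delays remove every linear instability, what collective motion is still possible?

Dispersion of delays is stabilizing in coupled oscillators~\cite{atay}, in food webs~\cite{eurich} and in scalar feedback loops~\cite{bernard}.
Omi and Shinomoto~\cite{omi} found an extreme case.
With gamma distributed delays of shape $\kappa\le1$, the stationary state of an inhibitory network is linearly stable for all couplings and all mean delays, a property they named perfect stability.
They searched numerically for oscillation or chaos coexisting with a stable stationary state, found none, and asked how general their findings are.

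In control theory, the claim that linear stability at all gains implies global stability is Kalman's conjecture~\cite{kalman}.
It has periodic counterexamples~\cite{counter}, and chaotic ones have been observed numerically~\cite{kuznetsov}.
Recent computer-assisted proofs give a horseshoe in discrete time~\cite{citro} and an attracting cycle in a related problem on threshold networks~\cite{sabau}.
These are particular systems of low dimension, whose feedback is not required to be an average over delays or to remain stable for all time constants.

We show here that the linear result of Ref.~\cite{omi} has no global counterpart for general perfectly stable distributions, even arbitrarily near the exponential one.
One fixed distribution, whose linear phase diagram has no unstable region for inhibitory coupling, conceals an approximate copy of every flow on every closed manifold.
To our knowledge, no such universality was known under Kalman's hypothesis, even without the constraints just mentioned.
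We also recall the classical argument by which monotone densities, including those of Ref.~\cite{omi}, are globally stable.


The macroscopic activity $X(t)$ obeys~\cite{omi}
\begin{equation}
\tau\dot X=-X+F\Big(W\!\int_0^\infty\! g(s)X(t-s)\,ds+S\Big),
\label{eq:macro}
\end{equation}
where $F(I)=\sqrt{2/\pi}\int_0^Ie^{-x^2/2}dx$, $g$ is a probability density, and $W<0$.
There is a unique stationary state $X_0$.
With a hat denoting the Laplace transform, its characteristic equation is
\begin{equation}
1+\tau\lambda=\beta\hat g(\lambda),\qquad \beta=WF'(WX_0+S).
\label{eq:char}
\end{equation}
We call $g$ \emph{perfectly stable} if Eq.~(\ref{eq:char}) has no root with $\mathrm{Re}\,\lambda\ge0$ for any $\tau>0$ and $\beta<0$.
By rescaling time, this covers all mean delays as well.
A sufficient condition is
\begin{equation}
\hat g(i\nu)\in\Sigma\quad\text{for all }\nu\ge0,
\label{eq:sector}
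\end{equation}
where $\Sigma=\{re^{i\varphi}:r>0,\,-\pi/2<\varphi<\pi\}$.
Indeed, a root $i\nu$ with $\nu\ge0$ would put $\hat g(i\nu)$ outside $\Sigma$.
Roots with $\mathrm{Re}\,\lambda\ge0$ satisfy $|1+\tau\lambda|\le|\beta|$, so there are none for $|\beta|<1$ and none can enter as $|\beta|$ grows.

An \emph{exponential polynomial} is a finite linear combination of functions $s^re^{-as}$ with $\mathrm{Re}\,a>0$.
For large $\lambda$ it satisfies
\begin{equation}
\hat g(\lambda)=g(0)/\lambda+g'(0)/\lambda^2+O(\lambda^{-3}).
\label{eq:tail}
\end{equation}
We call a probability density $g$ \emph{admissible} if it is an exponential polynomial satisfying (\ref{eq:sector}), $g'(0)<0$, and $g(s)\ge ce^{-as}$ for some $a,c>0$.
The exponential density is admissible.
So are finite mixtures of exponentials, which approximate in $L^1$ every gamma density with $\kappa\le1$.

Fix an admissible $p$ and $\gamma>0$ with $\int_0^\infty p(s)e^{\gamma s}ds<\infty$.
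The phase space $\mathcal X$ consists of the continuous histories on $(-\infty,0]$ with $e^{\gamma t}X(t)\to0$ as $t\to-\infty$, normed by $\sup e^{\gamma t}|X(t)|$.

Let a $C^1$ map $Q$ on an open subset of a Banach space send a closed $C^1$ manifold $\mathcal A$ (compact, connected, without boundary) diffeomorphically onto itself.
Let $D_\parallel$ be the derivative of $Q^k$ along $\mathcal A$, and $D_\perp$ the map induced by $DQ^k$ on the quotients by the tangent spaces.
The manifold is \emph{normally attracting} if, for some $k$,
\begin{equation}
\|D_\perp\|\max(1,\|D_\parallel^{-1}\|)<1\quad\text{on }\mathcal A.
\label{eq:normal}
\end{equation}
For a semiflow the definition is applied to a time-$t$ map.

A \emph{target} is a $C^1$-open set $\mathcal U$ of diffeomorphisms of a closed smooth manifold $\mathcal M$ that contains the time-one map of a smooth vector field.
We say that Eq.~(\ref{eq:macro}) \emph{realizes $\mathcal U$ with amplitude $1-\eta$} if it has a normally attracting invariant manifold in $\mathcal X$ with two properties.
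First, the flow on it is $C^1$ and has a global cross section, identified with $\mathcal M$, such that an iterate of the return map lies in $\mathcal U$.
Second, between successive returns $X$ rises above $1-\eta$ and falls below $-1+\eta$.

\medskip
\noindent\textbf{Theorem 1.}
\emph{Let $p$ be admissible and $0<\eta<1$.
There is a continuous, perfectly stable probability density $g$ with
\[
|g(s)/p(s)-1|<\eta\quad\text{for all }s\ge0,
\]
such that every target is realized with amplitude $1-\eta$ by Eq.~(\ref{eq:macro}), for $S=0$ and some $\tau>0$, $W<0$.}
\medskip

The density does not depend on the target.
Take, for instance, a flow on the circle with $k$ hyperbolic sinks of different rates.
A small neighborhood of its time-one map yields $k$ distinct stable limit cycles coexisting with the stationary state.
Or take the suspension of a hyperbolic toral automorphism with $k$ expanding directions.
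Expanding cone fields persist under $C^1$ perturbation, so we obtain an attracting manifold on which every orbit has $k$ exponentially expanding directions.
The amplitude cannot be improved beyond $1$, because $|F|<1$.

The proof adds a faint ripple to $p$.
The ripple changes $\hat g$ strongly in a few narrow frequency bands, without violating (\ref{eq:sector}).
At infinite gain it sustains a square wave whose switching times drift like coupled phase oscillators, with a coupling function of our choice.
This gives the following statement for one target, which we shall then iterate.

\medskip
\noindent\textbf{Proposition.}
\emph{For every admissible $p$, every $0<\eta<1$ and every target $\mathcal U$, there are an admissible $g$ with $\sup|g/p-1|<\eta$ and values $\tau>0$, $W<0$ for which Eq.~(\ref{eq:macro}) with $S=0$ realizes $\mathcal U$ with amplitude $1-\eta$.}
\medskip

We use the persistence theorem for normally attracting manifolds, in the form that allows noninvertible maps of Banach spaces~\cite{persist}.
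It states that $\mathcal A$ has a neighborhood $U$ such that every map $\tilde Q$ sufficiently $C^1$-close to $Q$ has a normally attracting manifold $\tilde{\mathcal A}$ that attracts $U$ uniformly, and that $\tilde{\mathcal A}\to\mathcal A$ in $C^1$ as $\tilde Q\to Q$.
Note that a map which commutes with $\tilde Q$ and sends $\tilde{\mathcal A}$ into $U$ sends it into itself, since the image is a $\tilde Q$-invariant subset of $U$.

Say that a map \emph{carries} $\mathcal U$ if, on some normally attracting manifold, it is $C^1$-conjugate to an element of $\mathcal U$.
By persistence this property is $C^1$-open.
It also passes from $Q$ to $(x,y)\mapsto(Q(x),0)$.
Shrinking $\mathcal U$, we may assume that the inverses of its elements have uniformly bounded derivatives.


We begin with the phase oscillators.
The use of auxiliary units follows the realization of vector fields by neural networks~\cite{hidden}.

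\medskip
\noindent\textbf{Lemma 1.}
\emph{There are an odd $N\ge3$ and a polynomial $\Gamma$ such that the time-one map of
\begin{equation}
\dot x_i=f_i(x)\equiv\sum_{j\ne i}\Gamma(x_i-x_j),\qquad i\in\mathbb Z/N\mathbb Z,
\label{eq:phase}
\end{equation}
on $\mathbb R^N$ modulo common shifts carries $\mathcal U$.
On the invariant manifold, the range of $x_1-x_0$ is disjoint from that of every other $x_{i+1}-x_i$.}
\medskip

\emph{Proof.}
Embed $\mathcal M$ in $\mathbb R^d$ with $d$ even.
Extend the vector field to a tubular neighborhood and add a strong contraction along the fibers.
Approximate the result in $C^1$ by a field with components $\sum_ab_{ia}e^{q_a\cdot x}$, the sum being finite, so closely that its time-one map $\Phi$ carries $\mathcal U$.
Consider
\begin{gather*}
\dot x_0=0,\quad
\dot x_i=\sum_ab_{ia}e^{x_{ia}-x_i},\quad
\dot x_{ia}=-y_{ia}/\varepsilon,\\
y_{ia}=x_{ia}-x_i-\sum_{j=1}^dq_{aj}(x_j-x_0),
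\end{gather*}
for $1\le i\le d$.
The number $N$ of variables is odd.
With $x_0=0$ we have $\dot x_i=\sum_ab_{ia}e^{q_a\cdot x+y_{ia}}$, and $\dot y+y/\varepsilon$ is a smooth function independent of $\varepsilon$.
Hence $y(t)=e^{-t/\varepsilon}y(0)+O(\varepsilon)$, and the same holds for the variational equation.
By Gronwall's inequality the time-one map tends in $C^1$ to $(x,y)\mapsto(\Phi(x),0)$.
It therefore carries $\mathcal U$ for small $\varepsilon$.

Relabel the variables $0,\dots,N-1$.
Each equation has the form $\dot x_i=\sum_{j\ne i}\Gamma_{ij}(x_i-x_j)$, because the coefficients of each linear form $y_{ia}$ sum to zero.
Now translate $x_i$ by $2^iL$.
The numbers $2^i-2^j$, $i\ne j$, are distinct.
For large $L$ the differences $x_i-x_j$ thus range over disjoint intervals near the manifold, and one smooth function can serve as all the translated $\Gamma_{ij}$.
Approximate it in $C^1$ by a polynomial. $\square$

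\medskip
Next we design the ripple.
Let $R\ge1$ bound the degree of $\Gamma$.
A positive factor in $g$ can be absorbed in $W$, and we are free to change the unit of time.
We may thus assume $p(0)=1$ and $p(s)\ge ce^{-s/2}$, so that $\gamma<1/2$.
We then pass to a much shorter unit, in which the density is $p(\delta s)$ and the weight of $\mathcal X$ is $\gamma\delta$.
In this unit we fix $\tau\le1/20$ with $\tanh(1/2\tau)>1-\eta$.

Let $\ell$ solve $\tau\ell'+\ell=g$, $\ell(0)=0$.
If $v$ denotes the output of $F$, the signal fed back is $u=-g*X=-\ell*v$.
Let $u_*$ be the response to the square wave $v_*(t)=\mathrm{sgn}\sin\pi t$, and put
\begin{align*}
\tilde\ell(s)&=\sum_{n\ge0}(-1)^n\ell(s+nN),\\
H(z)&=\sum_{j\ge1}(-1)^{j-1}\ell(j)z^j .
\end{align*}
Throughout, $\zeta$ denotes an $N$th root of unity.
From the definitions,
\begin{equation}
\dot u_*(0)=2H(1),\quad
H(\zeta)=\sum_{j=1}^N(-1)^{j-1}\tilde\ell(j)\zeta^j.
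\label{eq:ident}
\end{equation}
Let $J(g)$ be the vector consisting of $u_*(0)$ and the derivatives $\tilde\ell^{(r)}(j)$ for $0<j<N$, $0\le r<R$.
It is linear in $g$.

\medskip
\noindent\textbf{Lemma 2.}
\emph{Let $\eta_1>0$.
There is $\sigma>0$ and, for every small $\delta$, a real exponential polynomial $g_*$ with the following properties.}

(a) \emph{$g_*(s)=p(\delta s)+\eta_1e^{-s}+O(\delta e^{-\delta s/2})$, $g_*'(0)<0$, and (\ref{eq:sector}) holds.}

(b) \emph{$J(g_*)=0$, and $J$ is surjective on a finite-dimensional space $\mathcal E_1$ of real exponential polynomials that are $O(e^{-\delta s})$.}

(c) \emph{$u_*>0$ on $(0,1)$, and $\dot u_*(0)>0$.}

(d) \emph{$H(1)-H(z)=(1-z^N)E(z)$, where $E$ is analytic and has no zero on $|z|\le1$.
Moreover $\delta E(\zeta)\to\sigma/N$ as $\delta\to0$, for every $\zeta$.}
\medskip

\emph{Proof.}
We try
\begin{equation}
g(s)=p(\delta s)+\eta_1e^{-s}+\delta\sum_{\omega\in\Omega}h_\omega(\delta s)e^{i\omega s}.
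\label{eq:ansatz}
\end{equation}
The last sum is the ripple.
Here $\Omega=-\Omega$ is a finite set of odd multiples of $\pi/N$, $h_{-\omega}=\overline{h_\omega}$, and
\[
\hat h_\omega(\lambda)=(1+i\tau\omega)\,m_\omega\big(1/(1+\lambda)\big)
\]
for a polynomial $m_\omega$ with $m_\omega(0)=0$.
Thus $h_\omega(s)$ is a polynomial times $e^{-s}$.
The \emph{class} of $\omega$ is $\zeta=-e^{-i\omega}$.
Each class contains infinitely many positive frequencies, and class $1$ consists of the odd multiples of $\pi$.
The estimates below are uniform for $m_\omega$ of fixed degree and bounded coefficients.

Let $\mathbb D$ be the disc $|w-1/2|\le1/2$.
We shall require
\begin{equation}
G_\omega(w)\equiv\frac1{i\omega}+\frac{\eta_1}{1+i\omega}+(1+i\tau\omega)m_\omega(w)\in\Sigma
\label{eq:disc}
\end{equation}
for $w\in\mathbb D$ and positive $\omega\in\Omega$.
This implies (a) for small $\delta$.
The first two assertions of (a) are immediate from (\ref{eq:ansatz}).
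For the third, use (\ref{eq:tail}) to choose $\nu_0$ with $\mathrm{Re}\,\hat p(i\nu)>0$ for $\nu\ge\nu_0$.
For $0\le\nu\le\delta\nu_0$ we have $\delta\hat g(i\nu)=\hat p(i\nu/\delta)+O(\delta)\in\Sigma$.
In a small fixed neighborhood of $\omega$ we have
\[
\hat g(i\nu)=G_\omega(w)+O(\delta+|\nu-\omega|)\in\Sigma,
\]
with $w=\delta/(\delta+i\nu-i\omega)\in\mathbb D$.
At all other $\nu$, the transform of the ripple has real part $O(\delta/(1+\nu^2))$, because its term of order $1/\nu$ is imaginary.
The contribution $\eta_1/(1+\nu^2)$ then makes $\mathrm{Re}\,\hat g(i\nu)$ positive.

We now find the limits as $\delta\to0$.
Solving for $\ell$ gives
\[
\ell(s)=q(\delta s)+c_1e^{-s}+c_2e^{-s/\tau}+\delta\sum_\omega q_\omega(\delta s)e^{i\omega s}.
\]
Here $c_1=\eta_1/(1-\tau)$ and $c_2=-1-c_1+O(\delta)$.
Also $q=p+O(\delta)$ and $q_\omega=h_\omega/(1+i\tau\omega)+O(\delta)$, within fixed finite-dimensional spaces of exponential polynomials.
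A superscript $0$ will mark limits obtained without the ripple.
Then
\begin{align}
u_*(t)&\to u^0(t)-\!\!\sum_{\omega>0,\ \text{class }1}\frac4\omega\,\mathrm{Im}\big[m_\omega(1)e^{i\omega t}\big],
\label{eq:ulim}\\
\tilde\ell(s)&\to\tilde\ell^0(s)+\frac1N\sum_\omega m_\omega(1)e^{i\omega s}.
\label{eq:llim}
\end{align}
The first limit holds in $C^1$, by dominated convergence of the Fourier series, since $\hat\ell(i\pi k)=O(k^{-2})$ uniformly.
The second holds in $C^R[0,N]$: the ripple gives Riemann sums, and the alternating sum of $q$ tends to $1/2$.

For $H$ we use the following formula, valid for an exponential polynomial $h$ whose exponents have real parts above $\gamma$:
\[
\sum_{j\ge1}h(\delta j)e^{-\mu j}=\delta^{-1}\hat h(\mu/\delta)+h(0)\chi(\mu)+O(\delta).
\]
Here $\chi(x)=1/(e^x-1)-1/x$, and the error is uniform for $\mathrm{Re}\,\mu\ge-\gamma\delta$, $|\mathrm{Im}\,\mu|\le\pi$.
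For $h=s^re^{-as}$ it follows by differentiating $\sum_je^{-jx}=1/x+\chi(x)$ $r$ times at $x=a\delta+\mu$.
Let $H_0$ be the series $H$ without the ripple.
Uniformly for $|z|\le e^{\gamma\delta}$ we obtain
\begin{equation}
H(z)=H_0(z)+\sum_\zeta\alpha_\zeta(w_\zeta)+O(\delta),
\label{eq:Hlim}
\end{equation}
where, with the principal logarithm,
\[
\alpha_\zeta=-\!\!\sum_{\omega\text{ of class }\zeta}\!\!m_\omega,\qquad
w_\zeta=\frac{\delta}{\delta+\log(\zeta/z)}.
\]
The same formula shows that $H_0$ tends to a continuous $H^0$ uniformly away from $z=-1$.
It also gives $H_0(-e^{-\mu})=-\delta^{-1}\hat p(\mu/\delta)+O(1)$.
By (\ref{eq:sector}), (\ref{eq:tail}) and the argument principle, $\hat p$ omits $(-\infty,0]$ on the closed right half plane, and $|\arg\hat p|$ stays bounded away from $\pi$ there.
Hence there is $\sigma_0$, independent of the ripple, such that for $\sigma\ge\sigma_0$ and small $\delta$
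\begin{equation}
\sigma>|H^0(\zeta)|,\qquad|\sigma-H_0(z)|\ge1\quad(|z|\le1).
\label{eq:sigma}
\end{equation}

The polynomials are chosen in four steps.
First, for large $A$, set
\[
m_\pi(1)=\tfrac\pi4\big[-A+\tfrac i4A+iu^0(0)\big],\quad
m_{3\pi}(1)=-\tfrac{3\pi i}{16}A.
\]
Then $\mathrm{Im}\,G_\pi(1)>0$ because $\pi\tau<1/4$, and $\mathrm{Re}\,G_{3\pi}(1)>0$, so both values lie in $\Sigma$.
The limit (\ref{eq:ulim}) becomes
\[
A\sin\pi t\,\big(1-\tfrac12\sin2\pi t\big)+\big[u^0(t)-u^0(0)\cos\pi t\big].
\]
The square bracket is $C^1$ and vanishes at $0$ and $1$.
We fix $A$ so large that the whole expression is positive on $(0,1)$ and its slope at $0$, which we call $2\sigma$, is at least $2\sigma_0$.

Second, we make the derivatives of order $r<R$ of the limit (\ref{eq:llim}) vanish at $j=1,\dots,N-1$.
Write $C_{\zeta,r}=\sum(i\omega)^rm_\omega(1)$, summed over class $\zeta$.
The conditions read
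\[
\sum_{\zeta\ne1}\zeta^{-j}C_{\zeta,r}=-C_{1,r}-(-1)^jN\,(\tilde\ell^0)^{(r)}(j).
\]
This Vandermonde system has a unique solution, and $C_{\bar\zeta,r}=\overline{C_{\zeta,r}}$.
For one $\zeta$ in each conjugate pair, take $R+2$ positive frequencies $\omega_k$ of that class.
A second Vandermonde system provides values $m_{\omega_k}(1)$ with the required sums.
The real numbers $d_k=\prod_{l\ne k}(\omega_k-\omega_l)^{-1}$ satisfy $\sum_kd_k\omega_k^r=0$ for $r\le R$.
We may therefore add $Ke^{-i\pi/4}d_k(1-i\tau\omega_k)$ to $m_{\omega_k}(1)$ without changing the sums.
For large $K$ the argument of $G_{\omega_k}(1)$ is near $-\pi/4$ or $3\pi/4$, so $G_{\omega_k}(1)\in\Sigma$.

Third, we extend these values to $\mathbb D$.
The set $\log\Sigma$ is an open strip, and $w^\vartheta$ lies within $\pi\vartheta/2$ of $[0,1]$ for $w\in\mathbb D$.
So for small $\vartheta>0$ the function
\[
\exp\big[(1-w^\vartheta)\log G_\omega(0)+w^\vartheta\log G_\omega(1)\big]
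\]
maps $\mathbb D$ into $\Sigma$.
A uniform polynomial approximation with the same values at $0$ and $1$ defines $G_\omega$, and hence $m_\omega$, satisfying (\ref{eq:disc}).
Taking limits in (\ref{eq:ident}) now gives $H^0(\zeta)+\alpha_\zeta(1)=\sigma$ for every $\zeta$.

Fourth, we arrange that
\begin{equation}
\sigma-H^0(\zeta)-\alpha_\zeta(w)=(1-w)\big[\sigma-(1-w)H^0(\zeta)\big].
\label{eq:alpha}
\end{equation}
This already holds at $w=0$ and $w=1$.
Thus $\alpha_\zeta$ must be increased by a polynomial $\Delta$ that vanishes at both points.
Take two new frequencies $0<\omega'<\omega''$ of class $\zeta$, an angle $\psi$ strictly between $\arctan\tau\omega'$ and $\arctan\tau\omega''$, and set
\[
m_{\omega'}=ie^{-i\psi}\Psi-\Delta,\qquad m_{\omega''}=-ie^{-i\psi}\Psi.
\]
The negative frequencies then correct the class $\bar\zeta$; for $\zeta=1$ we use $\Delta/2$ in place of $\Delta$.
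Both $ie^{-i\psi}(1+i\tau\omega')$ and $-ie^{-i\psi}(1+i\tau\omega'')$ have positive real part, and $\mathrm{Re}\,[w(1-w)]\ge0$ on $\mathbb D$.
Take $\Psi=K[w(1-w)]^\vartheta$, with $\vartheta$ small and then $K$ large.
Since $\Delta=O(|w(1-w)|)$, both $G_{\omega'}$ and $G_{\omega''}$ have positive real part on $\mathbb D$.
This remains true when $\Psi$ is replaced by a close polynomial vanishing at $0$ and $1$.
The limits (\ref{eq:ulim}) and (\ref{eq:llim}) are unaffected.

So far $J(g)\to0$.
Let $\mathcal E_1$ consist of the real functions $\delta e^{-\delta s}\sum_\omega a_\omega e^{i\omega s}$.
Adding one of them adds a multiple of $w$ to each $m_\omega$.
As a linear map of $(a_\omega)$, $J$ converges to a surjective map: class $1$ moves $u_*(0)$, and by the second step the other classes move the remaining entries freely.
A correction with $a_\omega\to0$ therefore gives $g_*$ with $J(g_*)=0$, and preserves (\ref{eq:disc}).
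This proves (a) and (b).
Since now $u_*(0)=u_*(1)=0$, the $C^1$ limit (\ref{eq:ulim}) gives (c).

It remains to prove (d).
By (\ref{eq:ident}), $H(1)-H(z)$ vanishes at every $\zeta$.
Put $z=\zeta e^{-\delta\lambda}$ with $|\lambda|\le\gamma$.
By (\ref{eq:Hlim}), $H(1)-H(z)$ converges uniformly to the right side of (\ref{eq:alpha}) at $w=1/(1+\lambda)$.
This limit has a simple zero at $\lambda=0$, with derivative $\sigma$.
Hence $N\delta E(\zeta)\to\sigma$, and by Hurwitz's theorem there is no other zero in a fixed neighborhood of $\lambda=0$.
Suppose that further zeros $z_\delta$ exist in $|z|\le1$ along a sequence $\delta\to0$, and pass to a convergent subsequence.
If the limit is not an $N$th root of unity, all $w_\zeta\to0$, and (\ref{eq:Hlim}) contradicts (\ref{eq:sigma}).
If the limit is $\zeta$, the right side of (\ref{eq:alpha}) tends to $0$ at $w=w_\zeta\in\mathbb D$.
Its square bracket stays away from zero by (\ref{eq:sigma}).
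So $w_\zeta\to1$, that is $\lambda\to0$, which was just excluded. $\square$

\medskip
What motion does this kernel sustain at infinite gain?
We follow the switching times, as is customary for relay systems~\cite{relay}, and prescribe a Taylor polynomial on the neutral directions, as in Ref.~\cite{jets}.

Take a finite-dimensional space of exponential polynomials that is generated under differentiation by $g_*$ and $\mathcal E_1$.
The convolutions of $X$ with a basis, together with $X$, form a vector $Y$.
For $g\in g_*+\mathcal E_1$ and $S=0$ it obeys
\begin{equation}
\dot Y=\mathsf AY+\mathsf bv,\quad u=-\mathsf cY,\quad v=F(|W|u).
\label{eq:ode}
\end{equation}
Here $\mathsf A$ is a stable matrix, only $\mathsf c$ depends on $g$, $\mathsf{cb}=0$, and $\ell(s)=\mathsf ce^{\mathsf As}\mathsf b$.
Let $Y_*$ be the state produced at time $0$ by the input $v_*$.

Start near $Y_*$ at $t_0=0$ and apply $v=(-1)^i$ on $(t_i,t_{i+1})$.
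For $i\ge1$ let $t_i$ be the time near $i$ at which $(-1)^iu=2\theta_i$, where $\theta$ is a small $N$-periodic sequence of auxiliary thresholds.
By (c), the map $P(Y;\theta)=-Y(t_N)$ is smooth in $(Y,\theta,g)$ near $(Y_*,0,g_*)$.
The map $P=P(\cdot\,;0)$ takes values in the hyperplane $u=0$.
On that hyperplane, again by (c), it follows the relay law $v=\mathrm{sgn}\,u$.

\medskip
\noindent\textbf{Lemma 3.}
\emph{Fix $\delta$ small enough.
For every large $n$ there is $g\in g_*+\mathcal E_1$ such that $P^n$ carries $\mathcal U$ on a $P$-invariant manifold.
As $n\to\infty$, $g\to g_*$ and the manifold shrinks to $Y_*$.
On it, the range of $t_1-t_0$ is disjoint from the ranges of $t_{i+1}-t_i$, $0<i<N$.}
\medskip

\emph{Proof.}
Let $\mathsf B$ be the shift $(\mathsf B\xi)_i=\xi_{i-1}$.
On $N$-periodic sequences the matrix $C_\delta=(\sigma/N\delta)E(\mathsf B)^{-1}$ tends to the identity, by (d).
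Fix $\delta$ so small that the conclusions of Lemma 1 hold for $\dot x=C_\delta f(x)$.
Call its time-one map $\Phi$.

At $(Y_*,g_*)$ we have $DP=\mathsf D^N$, where
\[
\mathsf D=-\Big(1-\frac{\mathsf f\,\mathsf c}{\mathsf{cf}}\Big)e^{\mathsf A},\qquad
\mathsf f=2(1+e^{\mathsf A})^{-1}e^{\mathsf A}\mathsf b .
\]
The vector $\mathsf f$ is the velocity just before $t=1$, and $\mathsf{cf}=2H(1)$.
The determinant formula for a rank-one perturbation, and then the resolvent identity, give
\[
\frac{\det(1-z\mathsf D)}{\det(1+ze^{\mathsf A})}
=\frac{\mathsf c(1+ze^{\mathsf A})^{-1}\mathsf f}{\mathsf{cf}}
=\frac{H(1)-H(z)}{(1-z)H(1)} .
\]
By (d), the eigenvalues of $\mathsf D$ of modulus at least $1$ are the roots $\zeta\ne1$, each simple.
Thus $DP$ is the identity on a space $V_c$ of dimension $N-1$.
On an invariant complement $V_s$ it is a map $\mathsf S$ with $\|\mathsf S\|<1$ in a suitable norm.

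For small $N$-periodic $\xi$, taken modulo constants, let the input switch at $t_i=i+\xi_i-\xi_0$ for all $i\in\mathbb Z$.
Let $\mathcal Y(\xi)$ be the resulting state at time $0$.
Direct integration of $u=-\ell*v$ shows that $\Theta_i=(-1)^iu(t_i)/2$ equals
\begin{equation}
\Theta_i=\frac{u_*(0)}2+\sum_{j=1}^{N-1}(-1)^{j-1}\!\int_0^{\xi_i-\xi_{i-j}}\!\!\tilde\ell(j+s)\,ds .
\label{eq:theta}
\end{equation}
The input changes sign under a shift by $N$, so
\begin{equation}
P(\mathcal Y(\xi);\Theta(\xi))=\mathcal Y(\xi).
\label{eq:fixed}
\end{equation}
For $g=g_*$ we have $\Theta=O(|\xi|^2)$ by (b), so $D\mathcal Y(0)$ maps into $V_c$.
It is injective, since the switching times from $\mathcal Y(\xi)$ with $\theta=0$ are $i+\xi_i-\xi_0+O(|\xi|^2)$.
Hence $Y=\mathcal Y(\xi)+Z$, $Z\in V_s$, defines local coordinates.
By (\ref{eq:fixed}), in these coordinates
\begin{equation}
P(\xi,Z)=(\xi-B_1\Theta+L_1Z,\;-B_2\Theta+L_2Z).
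\label{eq:form}
\end{equation}
The four matrices are smooth in $(\xi,Z,g)$.
At $(0,0,g_*)$ we have $L_1=0$, $L_2=\mathsf S$ and $(B_1,B_2)=\partial_\theta P$.

We claim that $B_1=E(\mathsf B)^{-1}$ there, modulo constants.
Iterate $P(\cdot\,;\varepsilon\theta)$ from $Y_*$.
Let $\xi_i$ and $Y_k'$ be the derivatives at $\varepsilon=0$ of the $i$th switching time and the $k$th iterate, with $\xi_i=0$ for $i\le0$.
The switching condition gives
\[
\sum_{j\ge1}(-1)^{j-1}\ell(j)(\xi_i-\xi_{i-j})=\theta_i\qquad(i\ge1).
\]
The left side is $[E(\mathsf B)(1-\mathsf B^N)\xi]_i$.
Since $1/E$ is analytic on the closed unit disc, $\xi_i-\xi_{i-N}$ approaches the periodic sequence $E(\mathsf B)^{-1}\theta$.
Now $Y_k'$ is a fixed linear combination of the differences $\xi_{kN}-\xi_{kN-j}$, with exponentially decaying coefficients.
Therefore $Y_{k+1}'-Y_k'\to D\mathcal Y(0)E(\mathsf B)^{-1}\theta$.
This difference also equals $(DP)^k\partial_\theta P\,\theta$, which tends to $D\mathcal Y(0)B_1\theta$.
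The claim follows.

Define $\rho$ by $\rho^{R-1/2}=1/n$.
By (b) and (\ref{eq:theta}), we can choose $g=g_*+O(\rho^{1/2})$ so that the Taylor polynomial of degree $R$ of $\Theta(\xi)$ is $-(\sigma/N\delta)(\rho/n)f(\xi/\rho)$.
The Taylor remainder is $O(|\xi|^{R+1})$.
Substitute $\xi=\rho x$ and $Z=\rho^{3/4}y/n$.
Since $L_1=O(\rho^{1/2})$, Eq.~(\ref{eq:form}) becomes
\begin{align*}
x&\mapsto x+n^{-1}\big[C_\delta f(x)+O(\rho^{1/4})\big],\\
y&\mapsto\mathsf Sy+O(\rho^{1/4}),
\end{align*}
with errors measured in $C^1$ on bounded sets.
The first line is a perturbed Euler scheme and the second a contraction.
Tangent vectors grow by at most a factor $1+O(1/n)$ per step.
The discrete Gronwall inequality, applied to orbits and to tangent vectors, shows that $P^n$ tends in $C^1$ to $(x,y)\mapsto(\Phi(x),0)$.
So $P^n$ carries $\mathcal U$ for large $n$.
The map $P$ commutes with $P^n$ and moves its manifold by $o(1)$, and hence preserves it.
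Finally $t_i=i+\rho(x_i-x_0)+o(\rho)$, so the last assertion follows from Lemma 1. $\square$

\medskip
We now return to finite gain and to the space of histories.
Smoothing a relay is also the method of several earlier counterexamples~\cite{counter}.

\emph{Proof of the Proposition.}
Choose $\eta_1$ small, then $\delta$ small, then $n$ large and even.
By (a), (b) and (\ref{eq:tail}), the kernel $g$ of Lemma 3, once normalized and expressed in the original unit of time, is admissible and satisfies $\sup|g/p-1|<\eta$.
The manifold of Lemma 3 lies in the hyperplane $u=0$, and is normally attracting for the restriction of $P^2$ to it.

Let $P_W$ be the map that follows Eq.~(\ref{eq:ode}) from this hyperplane to the $2N$th subsequent zero of $u$.
We claim that $P_W\to P^2$ in $C^1$ near $Y_*$ as $W\to-\infty$.
Cut the orbits at the levels $u=\pm a$, for a small fixed $a$.
Where $|u|\ge a$, $F(|W|u)$ tends to $\mathrm{sgn}\,u$ in $C^1$.
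Where $|u|\le a$, the speed $\dot u=-\mathsf{cA}Y$ does not vanish, and we may use $u$ as the independent variable:
\[
\frac{dY}{du}=-\frac{\mathsf AY+\mathsf bF(|W|u)}{\mathsf{cA}Y}.
\]
Now $F(|W|u)$ is a given bounded coefficient that converges in $L^1$.
The solutions and their derivatives with respect to initial data converge by Gronwall's inequality, which proves the claim.

Fix $|W|$ large.
Then $P_W$ has a normally attracting manifold, a copy of $\mathcal M$, on which $P_W^{n/2}$ lies in $\mathcal U$.
An orbit from this copy does not meet it again before the $2N$th zero.
Indeed, odd zeros are crossed in the wrong direction, and the last assertion of Lemma 3 excludes the intermediate even ones.
These orbits therefore sweep out an embedded closed manifold $\mathcal A$, normally attracting for (\ref{eq:ode}), with $\mathcal M$ as a global cross section.
It lies close to the square-wave orbit, on which $X$ swings between $\pm\tanh(1/2\tau)$.
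This gives the required amplitude.

Orbits on $\mathcal A$ are bounded for all time, so their $X$ components solve Eq.~(\ref{eq:macro}).
The iterate lying in $\mathcal U$ takes a time close to $nN$, and its inverse has a derivative bounded independently of $n$.
Hence tangent vectors to $\mathcal A$ grow backward in time at an exponential rate $O(1/n)$.
We take $n$ so large that this rate is below the weight $\gamma\delta$.
Assigning to each point of $\mathcal A$ its past is then a $C^1$ map into $\mathcal X$.
It is an embedding, because the bounded linear map $\Pi$ that computes $Y$ from a history is a left inverse.

On $\ker\Pi$ the linearized semiflow merely shifts the history, and contracts at the rate $\gamma\delta$.
Modulo $\ker\Pi$ it is the linearization of (\ref{eq:ode}).
So $D_\perp$ is block triangular, and both diagonal blocks satisfy (\ref{eq:normal}) for large times.
The same then holds for $D_\perp$, and the embedded manifold is normally attracting in $\mathcal X$. $\square$

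\medskip
\emph{Proof of Theorem 1.}
We first check that a realization given by the Proposition survives when $g$ is replaced by any density $\tilde g$ with $\int_0^\infty|\tilde g-g|e^{\gamma s}ds$ small.
By Gronwall's inequality the time-$t$ maps change little in $C^1$ on bounded sets, uniformly for bounded $t$.
The manifold persists for one of these maps, and is preserved by the others because they commute with it.
The map $\Pi$ still embeds it in finite dimensions.
There $Y$ obeys $\dot Y=\mathsf AY+\mathsf bF(W\tilde g*X)$.
Thus $Y(t)$ is a $C^1$ function of time and initial history, and is $C^1$-close to the unperturbed one.
The flows on the two manifolds are therefore $C^1$-close, so the cross section, the iterate in $\mathcal U$ and the amplitude all persist.

There are countably many closed smooth manifolds up to diffeomorphism, and the $C^1$ topology on the diffeomorphisms of each has a countable base.
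It thus suffices to realize a sequence of targets $\mathcal U_1,\mathcal U_2,\dots$.
Put $g_0=p$.
Apply the Proposition to $g_{k-1}$, $\mathcal U_k$ and a tolerance $\varepsilon_k<\eta$, always with the same $\gamma$.
This gives an admissible $g_k$ and parameters $\tau_k$, $W_k$.

There is $r_k>0$ such that every density $\tilde g$ with $|\tilde g-g_k|\le r_kp$ realizes $\mathcal U_k$ at $(\tau_k,W_k)$ and satisfies (\ref{eq:sector}) for $0\le\nu\le k$.
Put $r_0=\eta/2$, and choose each $\varepsilon_k$ so small that
\[
|g_k-g_{k-1}|\le2^{-k}\min(r_0,\dots,r_{k-1})\,p .
\]
Then $g_k/p$ converges uniformly, and the limit density $g$ is continuous with $|g-g_k|\le r_kp$ for all $k\ge0$.
It satisfies (\ref{eq:sector}) for all $\nu$ and realizes every $\mathcal U_k$. $\square$

\medskip
Why, then, was nothing of this kind found for the gamma densities with $\kappa\le1$?
The reason is their monotonicity.
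The following is an application of Popov's classical argument~\cite{popov}, included to show that the ripple is indispensable.

\medskip
\noindent\textbf{Theorem 2.}
\emph{Let $g$ be a nonincreasing, perfectly stable density with finite mean $T$.
Then for all $\tau>0$, $W<0$ and $S$, every solution of Eq.~(\ref{eq:macro}) with a bounded continuous history tends to $X_0$.}
\medskip

\emph{Proof.}
Such a $g$ is a mixture of uniform densities on intervals $[0,a]$.
So $-\mathrm{Im}\,\hat g(i\nu)$ is an average of $(1-\cos\nu a)/\nu a$, and is positive for all but countably many $\nu>0$.
If $\mathrm{Re}\,\hat g(i\nu)$ were negative somewhere, both parts would be negative at some $\nu>0$.
Then $i\nu$ would solve (\ref{eq:char}) for suitable $\tau$ and $\beta$.
Hence $\mathrm{Re}\,\hat g(i\nu)\ge0$ for all $\nu$.

Let $X$ be a solution bounded on the whole line.
Put $I=Wg*(X-X_0)$ and $\phi(I)=F(WX_0+S+I)-X_0$.
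Then $\tau\dot I+I=Wg*\phi(I)$.
Multiply by $\phi(I)$ and integrate over $[a,b]$.
By Plancherel's theorem, the part of the convolution that originates in $[a,b]$ contributes a nonpositive amount.
Since $|\phi|\le2$,
\[
\tau\!\int_{I(a)}^{I(b)}\!\phi(x)\,dx+\int_a^b\!I\phi(I)\,dt\le2|W|T\sup_{t\le a}|\phi(I(t))| .
\]
The nonnegative function $I\phi(I)$ is therefore integrable.
As $I$ is Lipschitz, $I\to0$ at $\pm\infty$.
Letting $a\to-\infty$ and $b\to\infty$ now gives $I\equiv0$, and so $X\equiv X_0$.
Finally, the forward translates of any solution with bounded history are locally precompact, and their limits are solutions bounded on the whole line. $\square$

\medskip
In summary, perfect linear stability guarantees global stability for nonincreasing delay densities of finite mean.
An arbitrarily small relative departure from the exponential density can leave perfect stability intact and yet admit attractors of any dimension, at nearly full amplitude.
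The construction concerns the macroscopic equation (\ref{eq:macro}), not a finite network.
It also gives no numerical values for the strong couplings and short time constants it needs.
It remains to determine how large the coupling must be, for a given size of the ripple, before the first concealed oscillation appears.

\begin{thebibliography}{99}

\bibitem{atay} F. M. Atay, Phys. Rev. Lett. \textbf{91}, 094101 (2003).

\bibitem{eurich} C. W. Eurich, A. Thiel, and L. Fahse, Phys. Rev. Lett. \textbf{94}, 158104 (2005).

\bibitem{bernard} S. Bernard and F. Crauste, arXiv:1405.7333.

\bibitem{omi} T. Omi and S. Shinomoto, \emph{Can distributed delays perfectly stabilize dynamical networks?}, arXiv:0710.3475.

\bibitem{kalman} R. E. Kalman, Trans. ASME \textbf{79}, 553 (1957).

\bibitem{counter} R. E. Fitts, IEEE Trans. Autom. Control \textbf{11}, 553 (1966);
N. E. Barabanov, Sib. Math. J. \textbf{29}, 333 (1988);
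J. Bernat and J. Llibre, Dyn. Contin. Discrete Impuls. Syst. \textbf{2}, 337 (1996);
G. A. Leonov and N. V. Kuznetsov, Int. J. Bifurcat. Chaos \textbf{23}, 1330002 (2013).

\bibitem{kuznetsov} N. V. Kuznetsov \emph{et al.}, IFAC-PapersOnLine \textbf{52}(16), 7 (2019).

\bibitem{citro} V. Citro, G. Petrillo, and D. Sornette, arXiv:2611.15525.

\bibitem{sabau} \c{S}. Sab\u{a}u, arXiv:2612.10134.

\bibitem{persist} M. W. Hirsch, C. C. Pugh, and M. Shub, \emph{Invariant Manifolds} (Springer, 1977).
For maps of Banach spaces, see D. Ruelle, \emph{Elements of Differentiable Dynamics and Bifurcation Theory} (Academic Press, 1989), and
P. W. Bates, K. Lu, and C. Zeng, Invent. Math. \textbf{174}, 355 (2008).

\bibitem{hidden} K. Funahashi and Y. Nakamura, Neural Networks \textbf{6}, 801 (1993);
S. A. Vakulenko, Adv. Differential Equations \textbf{5}, 1139 (2000).

\bibitem{relay} Ya. Z. Tsypkin, \emph{Relay Control Systems} (Cambridge University Press, 1984);
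K. J. \AA str\"om, in \emph{Adaptive Control, Filtering, and Signal Processing} (Springer, 1995), p.~1.

\bibitem{jets} J. K. Hale, Proc. R. Soc. Edinburgh A \textbf{101}, 193 (1985);
T. Faria and L. T. Magalh\~aes, \emph{ibid.} \textbf{125}, 759 (1995).

\bibitem{popov} V. M. Popov, Autom. Remote Control \textbf{22}, 857 (1961);
G. Gripenberg, S.-O. Londen, and O. Staffans, \emph{Volterra Integral and Functional Equations} (Cambridge University Press, 1990).

\end{thebibliography}

\end{document}
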